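# SDC on many nodes: divergence of LU sweeps and uniformly convergent DIRK sweeps

Claude

*Autonomous unpublished manuscript*

**Abstract** The standard sweep of spectral deferred correction methods for stiff problems comes from an LU decomposition of the quadrature matrix. We prove that it diverges on Dahlquist's equation with real negative $z=\tau\lambda$ once the number $n$ of nodes is large. On Radau-IIa, Gauß and equidistant grids its spectral radius is at least $(n/\log|z|)^\alpha$ for $n^C\le|z|\le e^{cn}$, with positive constants $\alpha,c,C$. On Radau-IIa and Gauß grids we determine the limit of the spectral radius for $|z|=e^{\beta n}$ exactly. Divergence ends at $\beta\approx0.23$. We then construct real triangular sweeps whose spectral radius on these two grids is below $3-2\sqrt2$ on the negative real axis and below one in the left half-plane, for every $n$. On Radau-IIa grids with $n\ge2$, no fixed real triangular sweep has a worst-case spectral radius below $1/50$.

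**Keywords** spectral deferred correction · LU decomposition · diagonally implicit Runge-Kutta · spectral radius

**Mathematics Subject Classification (2020)** 65L06 · 65F10 · 65M20

## 1 Introduction

Spectral deferred correction methods (SDC) [9] solve the collocation equations of a time step by repeated sweeps through the $n$ nodes. On the equation $\dot y=\lambda y$ each sweep multiplies the error by a matrix $G(z)$, $z=\tau\lambda$, see [14]. With reaction-diffusion equations in mind, Weiser [19] proposed to design the sweep by linear algebra, so that the spectral radius $\rho(G(z))$ is small for all $z\le0$. He gave two constructions. One uses an LU decomposition to make $G(-\infty)$ nilpotent. The other minimizes $\sup_{z\le0}\rho(G(z))$ numerically over all sweeps of diagonally implicit Runge-Kutta (DIRK) type.

The first construction, known as the LU trick, has become the standard choice for stiff problems [2,3,6]. The same splitting had been introduced for implicit Runge-Kutta methods by van der Houwen and de Swart [12], and it is also used as a preconditioner [15]. Hoffmann and de Swart [11] proved that the decomposition exists. Convergence for sufficiently small and sufficiently large $|z|$ follows by perturbation [19]. In between, the evidence appears to consist of computations for individual $n$ [4,5,12,19]. This leaves open whether the LU sweep always converges on the parabolic problems it was made for.

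We show that it does not. For large $n$ it diverges on an exponentially long part of the negative real axis, and its worst spectral radius grows at least like a power of $n/\log n$. This holds under a mild regularity assumption on the grid, which covers Radau-IIa, Gauß and equidistant nodes (Theorem 3.1). For Radau-IIa and Gauß nodes and every $\beta>0$ we obtain

$$\lim_{n\to\infty}\rho\big(G_{\rm LU}(-e^{\beta n})\big)=\exp\left(\frac1\pi\int_0^\infty\log\frac{1-e^{-\beta-\pi v}}{1-e^{-\beta}}\,\frac{dv}{1+v^2}\right)-1$$

(Theorem 3.2). The effect resembles the eigenvalue sensitivity of triangular Toeplitz matrices [16]. Here, however, the perturbation is prescribed and the LU factors are not known explicitly. The proof rests on a positivity property that the factors have on every grid.

This raises the question whether any fixed DIRK sweep does better, that is, how the optimal value of Weiser's minimization problem depends on $n$. We prove that on Radau-IIa grids it lies between $1/50$ and $3-2\sqrt2$ for all $n\ge2$, and we determine it for $n=2$ on every grid (Theorems 4.1 and 4.2). The upper bound comes from an explicit sweep. The idea of treating conjugate eigenvalue pairs by $2\times2$ iterations is due to Cooper and Butcher [7], who also used overrelaxation, and it underlies the solvers in [13]. Those schemes, like the blended iterations surveyed in [5], mix the stages and are formulated with one common Jacobian. We show that the $2\times2$ rates are attained by a sweep that runs through the original nodes in their natural order.

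The divergence results are asymptotic and do not identify the smallest critical $n$. They concern the decomposition of the quadrature matrix, not that of its inverse studied in [8]. The uniform bounds concern spectral radii, not norms.

Section 2 fixes the notation. Section 3 analyzes the LU sweep, and Section 4 contains the new sweeps and the lower bound.

## 2 Sweeps and grids

### 2.1 The iteration matrix

Let $n\ge2$, let $0=t_0<t_1<\dots<t_n\le1$ be the normalized grid, and put $\tau_i=t_i-t_{i-1}$ and $\omega(t)=\prod_{i=1}^n(t-t_i)$. The quadrature matrix $Q\in\mathbb R^{n\times n}$ is defined by

$$Q\,\big(q(t_i)\big)_i=\Big(\int_0^{t_i}q\,dt\Big)_i\qquad\text{for all }q\in\mathbb P_{n-1}.$$

Its inverse $A=Q^{-1}$ differentiates polynomials in $\mathbb P_n$ that vanish at zero. As in [19], a *sweep* is a pair of real lower triangular matrices $\hat D,\hat S$, with iteration matrix

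$$G(z)=I-(\hat D-z\hat S)^{-1}(D-zS).\tag{2.1}$$

The differentiation form DSDC has $(D,S)=(A,I)$, and the usual quadrature form QSDC has $(D,S)=(I,Q)$. In [19] all QSDC matrices carry an additional invertible lower bidiagonal left factor. It affects neither $G$ nor the set of sweeps, and we omit it.

The *LU sweep* is the QSDC sweep $(\hat D,\hat S)=(I,\hat Q)$, where $Q=\hat QV^{-1}$ with $\hat Q$ lower triangular and $V$ unit upper triangular. We denote its iteration matrix by $G_{\rm LU}$. The objective (4.1) of [19] and its optimal value, in either formulation, are

$$J(\hat D,\hat S)=\sup_{z\le0}\rho(G(z)),\qquad J^*=\inf_{\hat D,\hat S}J(\hat D,\hat S),\tag{2.2}$$

where $\hat D-z\hat S$ is required to be invertible for $z\le0$.

Let $\mathbf 1=(1,\dots,1)^T$. Then $Q^k\mathbf 1=(t_i^k/k!)_i$ for $k\le n$. So $\mathbf 1$ is a cyclic vector, and the relations $\omega(t_i)=0$ give the characteristic polynomial:

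$$\det(I+xQ)=\sum_{k=0}^n\frac{(n-k)!}{n!}\,e_k(t_1,\dots,t_n)\,x^k,$$

with the elementary symmetric polynomials $e_k$. Hence $A$ has no eigenvalue in $]-\infty,0]$, and

$$\varphi=\max\{|\arg\zeta|:\zeta\text{ is an eigenvalue of }A\}<\pi.\tag{2.3}$$

### 2.2 Grids

*Radau-IIa and Gauß grids.* Here $\det(I-zQ)$ is the denominator of the $(n-1,n)$ or $(n,n)$ Padé approximation of $e^z$. Its zeros have positive real part [10, Sect. IV.3–IV.5], so $\varphi<\pi/2$.

The nodes in $]0,1[$ are zeros of Jacobi polynomials. We use two classical facts [17, Chap. 6 and 8]. First, $n^2\min_i\tau_i$ is bounded away from zero. Second, for every $\epsilon>0$ there is an $a>0$ such that, for large $n$, at most $\epsilon n$ nodes lie outside $[a,1-a]$.

We also need the local shape of $\omega$. With $h_k=\pi\sqrt{t_k(1-t_k)}/n$,

$$\frac{\omega(t_k+h_k\xi)}{h_k\,\omega'(t_k)}\to\frac{\sin\pi\xi}{\pi}\qquad(n\to\infty),\tag{2.4}$$

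uniformly for $t_k\in[a,1-a]$ and bounded $\xi\in\mathbb C$. To see this, note that $y=\omega$ satisfies $t(1-t)y''+(1-2t)y'+n(n+1)y=0$ for Gauß nodes, and $y=\omega/(t-1)$ satisfies $t(1-t)y''+(1-3t)y'+(n^2-1)y=0$ for Radau-IIa nodes. After rescaling, both equations read $Y''+o(1)Y'+(\pi^2+o(1))Y=0$ with $Y(0)=0$ and $Y'(0)=1$. This gives (2.4). By Hurwitz's theorem, $(t_{k+j}-t_k)/h_k\to j$ for each fixed $j$.

*Regular grids.* For $\kappa\ge1$, we call a grid *$\kappa$-regular* if $\min_i\tau_i\ge n^{-\kappa}$ and there are indices $1\le j_0<j_1$ with $t_{j_1}-t_{j_0}\ge1/\kappa$ such that

$$\tau_j\le\frac\kappa n,\qquad\sum_{i\ne j}\frac1{t_j-t_i}\le\kappa n,\qquad\sum_{i\ne j}\frac1{(t_j-t_i)^2}\le\kappa^2n^2\qquad\text{for }j_0\le j\le j_1.\tag{2.5}$$

Sums over nodes run over $1,\dots,n$.

For large $n$, the equidistant, Radau-IIa and Gauß grids are $\kappa$-regular with a common $\kappa$, as one sees from the nodes in $[1/4,3/4]$. For $t_i=i/n$ this is immediate. In the other two cases, comparing Taylor coefficients in (2.4) gives $h_j\sum_{i\ne j}(t_j-t_i)^{-1}\to0$ and $h_j^2\sum_{i\ne j}(t_j-t_i)^{-2}\to\pi^2/3$.

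## 3 Divergence of LU sweeps

We first express the LU decomposition through a nonnegative matrix $\Pi$. We then show that $\rho(G_{\rm LU}(z))$ is governed by one polynomial with positive coefficients built from $\Pi$. Both steps are valid on every grid.

### 3.1 A positive representation

Let $W=\operatorname{diag}(\omega'(t_i))$.

**Lemma 3.1** *The decomposition $Q=\hat QV^{-1}$ exists, $\hat Q$ has a positive diagonal, and*

$$W^{-1}VW=I-\Pi,$$

*where $\Pi$ is strictly upper triangular, $\Pi_{jk}>0$ for $j<k$, and every column sum of $\Pi$ is less than one.*

The first two assertions are known [11].

*Proof* Fix $k$. The $n-1$ homogeneous conditions

$$\int_{t_{j-1}}^{t_j}q_k\,dt=0\quad(j<k),\qquad q_k(t_j)=0\quad(j>k)\tag{3.1}$$

have a nonzero solution $q_k\in\mathbb P_{n-1}$. It has a zero $\xi_j\in\,]t_{j-1},t_j[$ for each $j<k$, where we suppress the dependence on $k$. Together with $t_{k+1},\dots,t_n$ these are all its zeros, so we may normalize $q_k(t_k)=1$.

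The matrix $V=(q_k(t_i))_{ik}$ is unit upper triangular. By (3.1), $\hat Q=QV$ is lower triangular with diagonal entries $\int_{t_{k-1}}^{t_k}q_k\,dt>0$. Put

$$m_k(t)=\prod_{j<k}\frac{t-\xi_j}{t-t_j}=1+\sum_{j<k}\frac{c_j}{t-t_j}.$$

By interlacing, every factor in $c_j=(t_j-\xi_j)\prod_{i<k,\,i\ne j}\frac{t_j-\xi_i}{t_j-t_i}$ is positive. A partial fraction expansion gives

$$q_k(t)=\frac{\omega(t)\,m_k(t)}{\omega'(t_k)\,m_k(t_k)(t-t_k)}=\frac{\omega(t)}{\omega'(t_k)}\Big(\frac1{t-t_k}-\sum_{j<k}\frac{\Pi_{jk}}{t-t_j}\Big)\tag{3.2}$$

with

$$\Pi_{jk}=\frac{c_j}{m_k(t_k)(t_k-t_j)}>0,\qquad\sum_{j<k}\Pi_{jk}=1-\frac1{m_k(t_k)}<1.\tag{3.3}$$

Evaluating (3.2) at $t_j$ yields $V_{jk}=-\omega'(t_j)\Pi_{jk}/\omega'(t_k)$. ∎

The same scaling simplifies $A$. Differentiating the Lagrange polynomials $t\omega(t)/(t_j\omega'(t_j)(t-t_j))$ shows that $\tilde A=W^{-1}AW$ has the entries

$$\tilde A_{ij}=\frac1{t_j}+\frac1{t_i-t_j}\quad(i\ne j),\qquad\tilde A_{ii}=\frac1{t_i}+\sum_{j\ne i}\frac1{t_i-t_j}.$$

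With $\delta=n/\min_i\tau_i\ge n^2$ it follows that

$$\tilde A_{ij}\ge1\quad(i>j),\qquad\operatorname{tr}\tilde A=\sum_i t_i^{-1}\ge n,\qquad|\tilde A_{ij}|\le\delta\quad\text{for all }i,j.\tag{3.4}$$

### 3.2 Bounds for the spectral radius

Define

$$R(w)=(I-(1+w)\Pi)^{-1},\qquad N(w)=\mathbf 1^TR(w)\mathbf 1=\sum_{m=0}^{n-1}(1+w)^m\,\mathbf 1^T\Pi^m\mathbf 1.$$

By Lemma 3.1, $N$ is strictly increasing and unbounded on $[0,\infty[$, and

$$N(w)\le n^2e^{nw}\qquad(w\ge0).\tag{3.5}$$

For $x>4\delta^4$ there are therefore unique numbers $0<w_1<w_2$ with

$$N(w_1)=\sqrt x,\qquad N(w_2)=\frac x{2\delta^2}.\tag{3.6}$$

The next lemma compares the spectral radius at $z=-x$ with $1/w_2$.

**Lemma 3.2** *Let $x>4\delta^4$. Then $\rho(G_{\rm LU}(-x))<1/w_2$. If moreover $w_3>w_2$, $0<\epsilon\le1$, and*

$$x^{\vartheta/2}>40\,\epsilon^{-1}\delta^3n\log(3+2w_3)\qquad\text{with}\quad\vartheta=\frac{\log(w_3/w_2)}{\log(w_3/w_1)},\tag{3.7}$$

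*then $\rho(G_{\rm LU}(-x))>1/((1+\epsilon)w_3)$.*

*Proof* Write $G=G_{\rm LU}(-x)=x(I+x\hat Q)^{-1}(\hat Q-Q)$. From $\hat Q=QV$ we get

$$(I+x\hat Q)(I+wG)=xQW\big(I-(1+w)\Pi+\tilde A/x\big)W^{-1}.$$

Thus $\det(I+wG)$ is a nonzero constant multiple of

$$\Phi(w)=\det\big(I-(1+w)\Pi+\tilde A/x\big)=\det\big(I+R(w)\tilde A/x\big).\tag{3.8}$$

The zeros of $\Phi$ are the numbers $-1/\mu$, where $\mu$ runs through the nonzero eigenvalues of $G$.

Entrywise we have $|R(w)\tilde A|\le\delta R(|w|)\mathbf 1\mathbf 1^T$, and hence $|\operatorname{tr}(R(w)\tilde A)^m|\le(\delta N(|w|))^m$. For $|w|\le w_2$ the number $\sigma=\delta N(|w|)/x$ is at most $1/(2\delta)$. The series

$$f(w)=\sum_{m\ge1}\frac{(-1)^{m-1}}{m\,x^m}\operatorname{tr}\big(R(w)\tilde A\big)^m$$

therefore converges there to a logarithm of $\Phi$. So $\Phi$ has no zero in $|w|\le w_2$, which is the first claim.

The series also gives $|f|\le2\sigma$ and $|f-\operatorname{tr}(R\tilde A)/x|\le\sigma^2$. By (3.4), its leading term has no cancellation for $w\ge0$:

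$$\operatorname{tr}(R(w)\tilde A)=\operatorname{tr}\tilde A+\sum_{j<i}R_{ji}(w)\tilde A_{ij}\ge N(w).$$

With $M(r)=\max_{|w|=r}|f(w)|$ we conclude

$$M(w_1)\le\frac{2\delta}{\sqrt x},\qquad M(w_2)\ge\frac1{2\delta^2}-\frac1{4\delta^2}=\frac1{4\delta^2}.\tag{3.9}$$

Suppose that $\rho(G)\le1/r_0$ with $r_0=(1+\epsilon)w_3$. Then $f$ extends analytically to $|w|<r_0$. On this disc each column of the first matrix in (3.8) has 1-norm at most $3+2w_3$, so $\operatorname{Re}f\le n\log(3+2w_3)$. The Borel–Carathéodory inequality [18, §5.5] and $|f(0)|\le1$ give

$$M(w_3)\le\frac{2w_3}{r_0-w_3}\sup\operatorname{Re}f+\frac{r_0+w_3}{r_0-w_3}|f(0)|\le K:=\frac{5n}\epsilon\log(3+2w_3).$$

Hadamard's three circles theorem [18, §5.3] states that $M(w_2)\le M(w_1)^\vartheta M(w_3)^{1-\vartheta}$. With (3.9) this implies $1/(4\delta^2)\le2\delta Kx^{-\vartheta/2}$, contradicting (3.7). ∎

### 3.3 Divergence on regular grids

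We may regard $\Pi_{jk}$ as the probability that a random walk on the nodes steps back from $t_k$ to $t_j$. Then $N(w)$ is large already for small $w$ if the walk is likely to take many steps. We show that most steps are short.

**Lemma 3.3** *Let the grid be $\kappa$-regular and $\gamma=1/(4+4e^{\kappa^4})$. If $\Delta\ge\kappa/n$, $k\le j_1$ and $t_k-\Delta\ge t_{j_0}$, then*

$$\sum_{j:\ 0<t_k-t_j<\Delta}\Pi_{jk}\ge1-2\Big(\frac{2\kappa}{n\Delta}\Big)^\gamma.$$

*Proof* We first show that

$$t_j-\xi_j\ge\gamma\tau_j\qquad\text{for }j_0<j<k.\tag{3.10}$$

Write $q_k(t)=(t-\xi_j)g(t)$. The polynomial $g$ has no zero in $[t_{j-1},t_j]$, so by (3.1), $\xi_j$ is the mean of $t$ over this interval with weight $|g|$.

Let $t\in[t_j-\tau_j/2,t_j]$. For $i<k$ with $i\ne j$ we have $1/(t-\xi_i)\le1/(t-t_i)$. For all $i\ne j$ we have $|t-t_i|\ge|t_j-t_i|/2$. Hence (2.5) gives

$$\frac{g'(t)}{g(t)}\le\sum_{i\ne j,k}\frac1{t-t_i}\le\frac1{t_k-t_j}+\sum_{i\ne j}\frac1{t_j-t_i}+\tau_j\sum_{i\ne j}\frac1{(t_j-t_i)^2}\le3\kappa^3n.$$

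Thus $|g(t)|\le e^{\kappa^4}|g(t-\tau_j/4)|$ on the last quarter of $[t_{j-1},t_j]$. The first three quarters then carry at least the fraction $1/(1+e^{\kappa^4})$ of the weight, and (3.10) follows.

Next, the product form of $m_k$ gives

$$\log\frac{m_k(t_k)}{m_k(t_k+\Delta)}=\sum_{j<k}\int_{\xi_j}^{t_j}\frac{\Delta\,dt}{(t_k-t)(t_k+\Delta-t)}.$$

The integrand is positive and increasing. By (3.10), each integral with $j>j_0$ is at least $\gamma$ times the integral over $[t_{j-1},t_j]$. The sum is therefore at least

$$\gamma\int_{\tau_k}^\Delta\frac{\Delta\,dv}{v(v+\Delta)}\ge\gamma\log\frac\Delta{2\tau_k}\ge\gamma\log\frac{n\Delta}{2\kappa}.$$

Finally, (3.3) yields

$$1-\sum_{0<t_k-t_j<\Delta}\Pi_{jk}=\frac1{m_k(t_k)}\Big(1+\sum_{t_k-t_j\ge\Delta}\frac{c_j}{t_k-t_j}\Big)\le2\,\frac{m_k(t_k+\Delta)}{m_k(t_k)},$$

and the claim follows. ∎

**Theorem 3.1** *For every $\kappa\ge1$ there are $\alpha,C>0$ and $0<c<1$ such that, on every $\kappa$-regular grid,*

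$$\rho(G_{\rm LU}(z))\ge\Big(\frac n{\log|z|}\Big)^\alpha>1\qquad\text{for all }z<0\text{ with }n^C\le|z|\le e^{cn}.$$

*In particular, $J(I,\hat Q)\to\infty$ as $n\to\infty$ on Radau-IIa, Gauß and equidistant grids.*

*Proof* Put $x=-z$ and $\beta=n^{-1}\log x\le c$. We have $\delta\le n^{\kappa+1}$, so a large $C$ ensures $x>4\delta^4\ge n^8$ and $n\beta\ge1$. Below, $c$ is taken sufficiently small, depending on $\kappa$ only.

Let

$$\Delta=\frac1{n\sqrt\beta},\qquad\eta=2(2\kappa\sqrt\beta)^\gamma,\qquad m=\Big\lfloor\frac1{\kappa\Delta}\Big\rfloor.$$

For small $c$ we have $\Delta\ge\kappa/n$, $\eta\le1/4$ and $m\ge n\sqrt\beta/(2\kappa)$.

The $j_1$-th column sum of $\Pi^m$ is a sum over paths of $m$ backward steps starting at $t_{j_1}$. Keep only the paths whose steps are all shorter than $\Delta$. Since $m\Delta\le t_{j_1}-t_{j_0}$, Lemma 3.3 applies at each step, and $\mathbf 1^T\Pi^m\mathbf 1\ge(1-\eta)^m$. Because $(1+4\eta)(1-\eta)\ge1+2\eta\ge e^\eta$, we obtain for small $c$

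$$\log N(4\eta)\ge m\eta\ge n\beta^{(1+\gamma)/2}/\kappa\ge n\beta=\log x.$$

Thus $w_2\le4\eta\le\beta^{\gamma/3}$. On the other hand, (3.5) and $x\ge n^8$ give $w_1\ge\beta/4$.

Apply Lemma 3.2 with $\epsilon=1$ and $w_3=\beta^{\gamma/6}$. For small $c$ we have $w_3/w_2\ge\beta^{-\gamma/6}$ and $w_3/w_1\le\beta^{-1}$, so $\vartheta\ge\gamma/6$. Condition (3.7) then holds if $x^{\gamma/12}>40\,n^{3\kappa+4}\log5$, which is true for large $C$. Hence

$$\rho(G_{\rm LU}(z))>\tfrac12\beta^{-\gamma/6}\ge\beta^{-\gamma/7},$$

and we may take $\alpha=\gamma/7$. ∎

*Remark 3.1* For a system $\dot y=My$, the eigenvalues of the iteration are those of the matrices $G(\tau\lambda)$ with $\lambda$ an eigenvalue of $M$. Consider the three-point discretization of the heat equation on $]0,1[$ with Dirichlet conditions and mesh size $h$. Consecutive eigenvalues differ by a factor of at most four. For large $n$, every choice with $\tau\le1$ and $\tau/h^2\ge n^C$ therefore puts some $\tau\lambda$ into the range of Theorem 3.1. Refining the spatial mesh then makes the LU iteration diverge.

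### 3.4 The exact rate on Radau-IIa and Gauß grids

On these grids $\Pi$ becomes a Toeplitz matrix away from the end points. Its symbol is expressed by

$$u(s)=\exp\left(\frac1\pi\int_0^\infty\log\frac{1-s}{1-se^{-\pi v}}\,\frac{dv}{1+v^2}\right)=(1-s)^{1/2}e^{F(s)},\qquad|s|<1,\tag{3.11}$$

where

$$F(s)=\sum_{l\ge1}F_ls^l,\qquad F_l=\frac1{\pi l}\int_0^\infty\frac{e^{-l\pi v}}{1+v^2}\,dv\le\frac1{\pi^2l^2}.$$

The function $u$ is continuous on the closed unit disc, with $u(0)=1$ and $u(1)=0$. Write $u(s)=1-\sum_{j\ge1}p_js^j$.

**Lemma 3.4** *On Radau-IIa and Gauß grids, for fixed $j\ge1$ and $0<a<1/2$, we have $\Pi_{k-j,k}\to p_j$ as $n\to\infty$, uniformly for $t_k\in[a,1-a]$. In particular $p_j\ge0$.*

*Proof* Every sequence of admissible pairs $(n,k)$ with $n\to\infty$ has a subsequence along which $\Pi_{k-j,k}\to\tilde p_j\ge0$ for all $j$, with $\sum_j\tilde p_j\le1$. It suffices to show that $\tilde u(s)=1-\sum_j\tilde p_js^j$ equals $u$.

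Substitute $t=t_k+h_k\xi$ in (3.2). For bounded $\xi$, the nodes more than $l$ places to the left of $t_k$ contribute $\mathcal O(1/l)$, because the column sums of $\Pi$ are below one. By (2.4), $q_k(t_k+h_k\xi)$ thus converges locally uniformly to

$$q(\xi)=\frac{\sin\pi\xi}\pi\Big(\frac1\xi-\sum_{j\ge1}\frac{\tilde p_j}{\xi+j}\Big)=\frac1{2\pi}\int_{-\pi}^\pi\tilde u(-e^{i\theta})\,e^{i\theta\xi}\,d\theta.$$

The conditions (3.1) become $\int_{-l-1}^{-l}q\,d\xi=0$ for $l\ge1$. Put $s=-e^{i\theta}$ and

$$E(\theta)=\frac{1-e^{-i\theta}}{i\theta}=e^{-i\theta/2}\,\frac{\sin(\theta/2)}{\theta/2},\qquad|\theta|<\pi.$$

The conditions then say that the bounded function $\tilde u(s)E(\theta)$ has no Fourier coefficients of positive index.

We solve this problem by a Wiener–Hopf factorization of $E$. For $l\ge1$,

$$\frac1\pi\int_0^\pi\Big(\log\big(2\sin\tfrac\theta2\big)-\log\theta\Big)\cos l\theta\,d\theta=-\frac1{2l}+\frac{\operatorname{Si}(l\pi)}{\pi l}=-(-1)^lF_l,$$

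where the last step is the integral representation of the sine integral [1, 5.2.8 and 5.2.12]. Moreover $e^{-i\theta/2}=(1-\bar s)^{1/2}/(1-s)^{1/2}$. Hence, with a constant $c_0>0$,

$$E(\theta)=c_0\,\frac{(1-\bar s)^{1/2}e^{-F(\bar s)}}{u(s)},\qquad\text{and so}\qquad\frac{\tilde u(s)}{u(s)}=\tilde u(s)E(\theta)\cdot\frac{e^{F(\bar s)}}{c_0(1-\bar s)^{1/2}}.$$

The function $(1-s)^{-1/2}$ belongs to the Hardy space $H^1$, and $\tilde u$ and $F$ are bounded. In the last identity the left side is therefore in $H^1$, and the right side is the conjugate of an $H^1$ function. All Fourier coefficients of nonzero index vanish, so $\tilde u/u$ is constant. Its value at $s=0$ is one. ∎

It follows that $u$ decreases strictly from one to zero on $[0,1]$. The equation

$$(1+w)\big(1-u(e^{-b})\big)=1\tag{3.12}$$

thus defines an increasing bijection $w\mapsto b(w)$ of $]0,\infty[$.

**Lemma 3.5** *On Radau-IIa and Gauß grids, $n^{-1}\log N(w)\to b(w)$ for every $w>0$.*

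*Proof* The column sums $y_k$ of $R(w)$ satisfy

$$y_k=1+(1+w)\sum_{j<k}y_j\Pi_{jk},\qquad N(w)=\sum_ky_k.$$

Given $\epsilon>0$, choose $a$ as in Section 2.2, and call $k$ interior if $t_k\in[a,1-a]$. For large $n$, the interior indices form an interval $\{k_0,\dots,k_1\}$ with at least $(1-\epsilon)n$ elements.

Let $b'>b(w)$. The quantity $(1+w)\sum_j\Pi_{k-j,k}e^{-b'j}$ is at most $1+w$ for every $k$. By Lemma 3.4 and (3.12), it is at most one for interior $k$ and large $n$. Induction gives $y_k\le k(1+w)^{B_k}e^{b'k}$, where $B_k$ counts the indices up to $k$ that are not interior. Thus

$$\limsup n^{-1}\log N(w)\le b'+\epsilon\log(1+w).$$

Now let $0<b'<b(w)$, and choose $l$ with $(1+w)\sum_{j\le l}p_je^{-b'j}>1$. For large $n$ the same inequality holds with $\Pi_{k-j,k}$ in place of $p_j$, for all interior $k$. Starting from $y_k\ge1$, induction gives $y_k\ge e^{b'(k-k_0-l)}$ for $k\le k_1$. Thus

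$$\liminf n^{-1}\log N(w)\ge(1-\epsilon)b'.$$

Letting $\epsilon\to0$ and $b'\to b(w)$ in both estimates proves the claim. ∎

**Theorem 3.2** *Consider Radau-IIa or Gauß grids. If $z_n<0$ and $n^{-1}\log|z_n|\to\beta\in\,]0,\infty[$, then*

$$\lim_{n\to\infty}\rho(G_{\rm LU}(z_n))=\frac1{u(e^{-\beta})}-1.\tag{3.13}$$

*Let $\beta_*$ be the solution of $u(e^{-\beta_*})=1/2$, let $0<\beta_-<\beta_*<\beta_+$, and take $C$ from Theorem 3.1. For all sufficiently large $n$ and all $z<0$,*

$$\rho(G_{\rm LU}(z))>1\ \text{ if }n^C\le|z|\le e^{\beta_-n},\qquad\rho(G_{\rm LU}(z))<1\ \text{ if }|z|\ge e^{\beta_+n}.$$

*Proof* Put $x=|z_n|$, and recall that $\delta=\mathcal O(n^3)$. Lemma 3.5 and the monotonicity of $N$ show that the numbers in (3.6) satisfy $w_1\to b^{-1}(\beta/2)$ and $w_2\to b^{-1}(\beta)$.

Fix $0<\epsilon\le1$ and take $w_3=(1+\epsilon)w_2$. Then $\vartheta$ has a positive limit, so the left side of (3.7) grows exponentially, while the right side grows polynomially. For large $n$, Lemma 3.2 gives

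$$\frac1{(1+\epsilon)^2w_2}<\rho(G_{\rm LU}(z_n))<\frac1{w_2}.$$

The spectral radius therefore tends to $1/b^{-1}(\beta)$. By (3.12) this is (3.13).

Divergence for $n^C\le|z|\le e^{cn}$ is Theorem 3.1. If it failed in the range $e^{cn}\le|z|\le e^{\beta_-n}$ for infinitely many $n$, a subsequence with convergent $n^{-1}\log|z|$ would contradict (3.13). Finally, $b(1)=\beta_*$. So $|z|\ge e^{\beta_+n}$ implies $w_2>1$ for large $n$, and Lemma 3.2 gives $\rho(G_{\rm LU}(z))<1$. ∎

Evaluating (3.11) gives $\beta_*\approx0.23$. Thus the nilpotent stiff limit restores convergence only beyond $|z|\approx1.26^{\,n}$, up to subexponential factors. As $\beta\to0$, the limit (3.13) grows like $\beta^{-1/2}$.

## 4 Uniformly convergent DIRK sweeps

The failure of the LU sweep is not forced by the triangular shape. We now apply Gaussian elimination to the invariant subspaces of $Q$ instead of to $Q$ itself. This splits the design problem into problems of size at most two, for all $z$ at once.

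### 4.1 Construction

*Reduction to blocks.* The real Schur form provides $A$-invariant subspaces

$$\{0\}=E_0\subset E_1\subset\dots\subset E_m=\mathbb R^n,$$

where each step adds one real eigenvalue or one nonreal conjugate pair. Take a basis whose initial segments span the $E_j$. Go through it in order, and subtract multiples of earlier vectors from each vector until its first nonzero entry is in a position not yet occupied. This does not change the spans.

Sorted by these positions, the vectors are the columns of an invertible lower triangular matrix $T$. Let $I_j\subset\{1,\dots,n\}$ contain the one or two positions belonging to step $j$. They need not be adjacent.

In both formulations, $D$ and $S$ leave every $E_j$ invariant. Hence $T^{-1}DT$ and $T^{-1}ST$ are block triangular with respect to the ordered partition $I_1,\dots,I_m$. Denote their diagonal blocks by $D_j,S_j$, with the indices within $I_j$ in increasing order.

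Choose lower triangular matrices $\hat D_j,\hat S_j$ of the same sizes. Place them at the positions $I_j\times I_j$ of otherwise zero matrices $\tilde D,\tilde S$, and set

$$\hat D=T\tilde DT^{-1},\qquad\hat S=T\tilde ST^{-1}.\tag{4.1}$$

All factors are lower triangular, so this is a sweep. Moreover, $T^{-1}G(z)T$ is block triangular with the diagonal blocks

$$G_j(z)=I-(\hat D_j-z\hat S_j)^{-1}(D_j-zS_j).$$

Consequently $\rho(G(z))=\max_j\rho(G_j(z))$.

*Choice of the blocks.* For blocks of size one we take $\hat D_j=D_j$ and $\hat S_j=S_j$. These numbers are positive by (2.3), and $G_j=0$. A block of size two has $(D_j,S_j)=(H,I)$ for DSDC and $(D_j,S_j)=(I,H)$ for QSDC, where $H$ has nonreal eigenvalues. In particular $H_{12}\ne0$.

**Lemma 4.1** *Let $H\in\mathbb R^{2\times2}$ have the eigenvalues $\ell e^{\pm i\phi}$ with $\ell>0$ and $0<\phi<\pi$. For $r\ge0$ put*

$$d=\frac{2\ell-\operatorname{tr}H}{H_{12}},\qquad X=\frac\ell{1+r}\begin{pmatrix}1&0\\-d&1\end{pmatrix},\qquad Y=\frac1{1+r}\begin{pmatrix}1&0\\rd&1\end{pmatrix}.$$

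*Then $I-(X-zY)^{-1}(H-zI)$ and $I-(Y-zX)^{-1}(I-zH)$ have the characteristic polynomial*

$$(\mu+r)^2-(1+r)^2\sin^2(\phi/2)\,\psi\,\mu,\qquad\psi=\frac{-4az}{(a-z)^2},\tag{4.2}$$

*for $z\ne a$, where $a=\ell$ for the first matrix and $a=1/\ell$ for the second.*

*Proof* Let $\sigma=\sin^2(\phi/2)$, so that $\operatorname{tr}H=2\ell-4\ell\sigma$ and $dH_{12}=4\ell\sigma$. The matrix

$$K=(X-zY)^{-1}(H-zI)=\frac{1+r}{(\ell-z)^2}\begin{pmatrix}\ell-z&0\\d(\ell+rz)&\ell-z\end{pmatrix}(H-zI)$$

has trace $2(1+r)-(1+r)^2\sigma\psi$ and determinant $(1+r)^2(1-\sigma\psi)$. Hence $I-K$ has trace $-2r+(1+r)^2\sigma\psi$ and determinant $r^2$, which is (4.2). The second case follows on replacing $z$ by $1/z$, and by continuity at $z=0$. ∎

Accordingly we take $(\hat D_j,\hat S_j)=(X,Y)$ for DSDC and $(\hat D_j,\hat S_j)=(Y,X)$ for QSDC. The polynomial (4.2) is that of Young's theory of successive overrelaxation [20] with parameter $1+r$, which suggests the choice of $r$ in part (a) below.

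**Theorem 4.1** *Consider any grid and either formulation, with $\varphi$ from (2.3). Write $z=|z|e^{i\theta}$ with $0<|\theta|\le\pi$.*

*(a) The sweep (4.1) with $r=\tan^2(\phi/4)$ in each block of size two satisfies*

$$\rho(G(z))\le\frac{\tan^2(\varphi/4)}{\tan^2(\theta/4)},\qquad\text{and}\qquad\rho(G(z))=\tan^2(\varphi/4)<1\quad\text{for }-\infty\le z\le0.$$

*(b) The sweep with $r=0$ in each block has $\hat D=D$ for QSDC and $\hat S=S$ for DSDC, and satisfies*

$$\rho(G(z))\le\frac{\sin^2(\varphi/2)}{\sin^2(\theta/2)}.$$

*On Radau-IIa and Gauß grids with any number of nodes, both sweeps have $\rho(G(z))<1$ for $\operatorname{Re}z\le0$. Moreover, $J<3-2\sqrt2$ in case (a) and $J<1/2$ in case (b).*

*Proof* In case (a) we have $(1+r)^2\sin^2(\phi/2)=4r$, so (4.2) equals $\mu^2+r(2-4\psi)\mu+r^2$. With the principal square root put

$$\chi=\frac{\sqrt a+\sqrt z}{\sqrt a-\sqrt z}.$$

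Then $\chi^2+\chi^{-2}=2-4\psi$, and the eigenvalues of the block are $-r\chi^{\pm2}$. Furthermore

$$1\le|\chi|^2=\frac{a+|z|+2\sqrt{a|z|}\cos(\theta/2)}{a+|z|-2\sqrt{a|z|}\cos(\theta/2)}\le\cot^2(\theta/4),$$

and $|\chi|=1$ for $-\infty\le z\le0$. Taking the maximum over the blocks proves (a).

In case (b) we have $Y=I$, and the eigenvalues are $0$ and $\sin^2(\phi/2)\psi$. The bound follows from $|a-z|^2\ge4a|z|\sin^2(\theta/2)$.

The last statements follow from $\varphi<\pi/2$ and $\tan^2(\pi/8)=3-2\sqrt2$. ∎

For QSDC, variant (b) only replaces the matrix $\hat Q$ in an existing code. Variant (a) uses the freedom, introduced in [19], to change $\hat D$ and $\hat S$ together.

### 4.2 A lower bound for all sweeps

A real triangular pencil has a determinant with real zeros only, while $\det(D-zS)$ in general has not. This limits the attainable rate.

**Theorem 4.2** *Let $p(x)=\det(A+xI)^{1/n}$ and $\nu=\inf_{x\ge0}p(x)/(p(0)+x)$. On every grid and in either formulation,*

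$$\frac{1-\nu}{1+\nu}\le J^*\le\tan^2(\varphi/4).\tag{4.3}$$

*For $n=2$ the two bounds coincide. On Radau-IIa grids,*

$$\tfrac1{50}<J^*<3-2\sqrt2\quad\text{for all }n\ge2,\qquad\liminf_{n\to\infty}J^*>\tfrac1{24}.$$

*Proof* The upper bounds are Theorem 4.1. For the lower bound, consider a sweep with $J<1$. No diagonal entry of $\hat D+x\hat S$ vanishes for $x\ge0$, so

$$g(x):=\left|\frac{\det(\hat D+x\hat S)}{\det S}\right|^{1/n}=|\det S|^{-1/n}\prod_{i=1}^n\big(|\hat D_{ii}|+x|\hat S_{ii}|\big)^{1/n}.$$

The geometric mean is superadditive. Hence $g(x)\ge g(0)+xg_\infty$, where $g_\infty=\lim_{x\to\infty}g(x)/x$.

Since $D=SA$, we have $p(x)/g(x)=|\det(I-G(-x))|^{1/n}\in[1-J,1+J]$. Using this at $x$, at zero, and at infinity gives

$$p(x)\ge(1-J)\big(g(0)+xg_\infty\big)\ge\frac{1-J}{1+J}\,\big(p(0)+x\big),$$

which proves (4.3).

Let $n=2$. If the eigenvalues are real, then $\varphi=0$ and both bounds vanish. Otherwise $x=p(0)$ gives $\nu\le\cos(\varphi/2)$, and the lower bound is at least $\tan^2(\varphi/4)$.

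On Radau-IIa grids, the explicit Padé denominator [10, Sect. IV.3] can be written as

$$p(x)^n=\sum_{k=0}^n\binom nk\frac{(2n-1-k)!}{(n-1)!}\,x^k=\frac1{(n-1)!}\int_0^\infty s^{n-1}(s+x)^ne^{-s}\,ds.$$

From $(s+x)^ne^{-s/3}\le(3n/e)^ne^{x/3}$ we get $p(3n/2)\le9n/(2\sqrt e)<2.73\,n$. The error bound for the trapezoidal rule gives

$$\log\frac{p(0)}n=\frac1n\sum_{k=0}^{n-1}\log\Big(1+\frac kn\Big)\ge2\log2-1-\frac{\log2}{2n}-\frac1{12n^2}.$$

For $n\ge4$ this yields $p(0)\ge1.342\,n$, and so $\nu\le2.73/2.842<49/51$. The bound $\nu<49/51$ also holds for $n=2$, where $p(0)^2=6$ and $p(3)^2=27$, and for $n=3$, where $p(0)^3=60$ and $p(4)^3=412$. Thus $J^*>1/50$.

Finally, $\limsup\nu\le2.73/(3/2+4/e)<23/25$, which gives the last claim. ∎

On Radau-IIa grids the sweep of Theorem 4.1(a) is thus optimal within a factor of 9 for every $n$, and within a factor of 4.2 for large $n$. For small $n$ the bounds are closer, see Tab. 4.1.

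| $n$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| lower bound | 0.024 | 0.030 | 0.033 | 0.035 |
| $\tan^2(\varphi/4)$ | 0.025 | 0.047 | 0.063 | 0.074 |

**Table 4.1** The bounds (4.3) on Radau-IIa grids, rounded outwards.

*Remark 4.1* The lower bound is due to real arithmetic. If complex coefficients are admitted, the construction can start from the complex Schur form. All blocks then have size one, and $G(z)^n=0$ for every $z$ outside the spectrum of $A$.

### 4.3 Reaction-diffusion systems

Since the new matrices are triangular, they define sweeps for nonlinear problems in the usual way. Let $\mathbf f(y)=(f(y_i,\tau t_i))_i$, and let the $n\times n$ matrices act on the node index. The iteration

$$\hat D(y^{k+1}-y^k)-\tau\hat S\big(\mathbf f(y^{k+1})-\mathbf f(y^k)\big)=-D(y^k-\mathbf 1\otimes y_0)+\tau S\,\mathbf f(y^k)\tag{4.4}$$

requires one implicit Euler type solve per node. The next result shows that its rate persists under a step size restriction independent of the diffusion.

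**Corollary 4.1** *Let $f(y,t)=My+g(y,t)$, with $M$ symmetric negative semidefinite and $g$ Lipschitz continuous in $y$ with constant $L$ in the Euclidean norm. Fix a grid, a sweep from Theorem 4.1(a), and $r'$ with $\tan^2(\varphi/4)<r'<1$. There are $c_1,C_1>0$, depending only on these three choices, such that for $\tau L\le c_1$ the collocation solution $y^*$ and the iterates (4.4) are uniquely defined, and*

$$\|y^k-y^*\|_2\le C_1(r')^k\,\|y^0-y^*\|_2.$$

*Proof* The matrices $(D-zS)^{-1}$ and $(\hat D-z\hat S)^{-1}$ are bounded for $z\le0$. After orthogonal diagonalization of $M$, Banach's fixed point theorem gives unique solvability for small $\tau L$.

Choose $\tan^2(\varphi/4)<r''<r'$. As $G$ is continuous on the compact interval $[-\infty,0]$, Cauchy's formula on the circle $|\mu|=r''$ gives $\|G(z)^k\|_2\le C_1(r'')^k$ there. The same bound holds for the iteration matrix $\mathcal G$ of $\dot y=My$. The norm $\|e\|_*=\sup_{k\ge0}(r'')^{-k}\|\mathcal G^ke\|_2$ thus lies between $\|e\|_2$ and $C_1\|e\|_2$, and $\|\mathcal G\|_*\le r''$.

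By (4.4), the errors $e^k=y^k-y^*$ satisfy

$$\|e^{k+1}\|_*\le r''\|e^k\|_*+C_2\tau L\big(\|e^k\|_*+\|e^{k+1}\|_*\big),$$

with $C_2$ independent of $M$. For small $\tau L$ this implies $\|e^{k+1}\|_*\le r'\|e^k\|_*$. ∎

## Conclusion

A nilpotent stiff limit does not make an SDC sweep reliable for parabolic problems of arbitrary order. On Radau-IIa, Gauß and equidistant grids with many nodes, the LU sweep diverges on an exponentially long interval of the negative real axis. On the first two, the end of this interval is known on the exponential scale. The wider class of DIRK sweeps does not share this defect. On Radau-IIa grids its optimal worst-case spectral radius stays between $1/50$ and $3-2\sqrt2$ for all $n\ge2$, and an explicit sweep satisfies the upper bound.

The smallest $n$ at which the LU sweep fails on the negative real axis remains to be determined, as does the exact value of $J^*$ on Radau-IIa grids for $n\ge3$. We also have no bound on the condition number of $T$ in (4.1) that is uniform in $n$. The new sweeps may therefore show transient error growth for large $n$, and the constants in Corollary 4.1 depend on $n$.
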